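# On the Asymptotic Efficiency of the Two-Stage Approach with a Polylogarithmic Number of Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-Stage (TS) estimator regresses parameters on compressed simulated records. Its existing asymptotic theory concerns the limit of infinite training, and requires an exact representation of the parameter by the regressors and an invertible limiting Gram matrix. We remove both requirements for smooth identifiable models, and treat the estimator actually computed from $m$ records of length $N$. A finite-sample expansion gives asymptotic normality at every parameter value, with the optimally weighted covariance, for i.i.d. data and for Gaussian linear systems. For analytic models, $m$ may be polylogarithmic in $N$. With a vanishing ridge penalty and a growing number of quantiles, TS attains the Cramér–Rao bound for a $d$-dimensional parameter whenever $m/(\log N)^d\to\infty$. Over an analytic class of simulators, this condition is necessary for every estimator trained on the same records.

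**Key words:** Parameter estimation, System identification, Simulation-based inference, Asymptotic efficiency.

## 1 Introduction

When a system can be simulated, an estimator can be learned before any measurement is taken. One draws $m$ parameter values, simulates a record of length $N$ for each, and fits a map from records to parameters. The *Two-Stage (TS) estimator* of Garatti and Bittanti [8] does so by compressing each record into $n$ statistics and regressing the parameter on them.

Lakshminarayanan and Rojas [12] proved strong consistency and asymptotic normality of TS for i.i.d. data, sample quantiles and a fixed feature map $J$. With $h(\theta)$ the vector of population quantiles, they assume that

- **(H1)** $\beta^\top J(h(\theta))=\theta$ for some $\beta$ and all $\theta$;
- **(H2)** the prior mean of $J(h(\theta))J(h(\theta))^\top$ is invertible.

Their theorems concern the map obtained after the training length, and then $m$, have been sent to infinity. They leave dependent data, finite-sample bounds and efficiency open.

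Related estimators have been studied in statistics. The exact posterior mean given an asymptotically normal summary is equivalent to optimally weighted moment matching [5,14]. Creel et al. [4] approximate such estimators by local polynomial regression, with simulation budgets that are powers of $N$. Neural methods are analyzed in [7,18], and Li and Tang [13] obtain posterior accuracy guarantees with polynomially many records. Closest to the present work, Jiang, Wang and Yang [11] prove an oracle inequality for Deep Sets estimators trained on finitely many i.i.d. records. They also show that a growing summary attains the prior-integrated mean squared error of maximum likelihood. We know of no earlier result giving efficiency at each fixed parameter from polylogarithmically many prior draws. Our contributions are:

- We bound, in finite samples, the distance between TS and the optimally weighted linear function of its first stage, without (H1) or (H2).
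- We deduce asymptotic normality at every parameter value, and prove strong consistency for a penalized version. For analytic models both need only polylogarithmically many records. Dependent data are covered.
- We show that $m/(\log N)^d\to\infty$ is the exact condition for attaining the Cramér–Rao bound over an analytic class of simulators.

Section 2 defines the estimator, Section 3 states the results, Section 4 works out an example, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We put $\varepsilon=N^{-1/2}$ and $\varphi(x)=x/(1+x)$, with $\varphi(\infty)=1$. The Euclidean norm is $|\cdot|$. For a polynomial $g$, $\|g\|$ is the Euclidean norm of its monomial coefficients. Total variation and bounded Lipschitz distances are $d_{\rm TV}$ and $d_{\rm BL}$. The positive constants $C,c$ may change from line to line. They depend only on $d,n,\Theta,\pi$ and the bounds and neighborhood radii in the assumptions, never on $N,m,D$ or $\theta_0$. We always take $N$ larger than such a constant.

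### 1.1 Motivation

Conditions (H1) and (H2) are restrictive. With polynomial features, (H1) asks that the parameter be exactly a polynomial in the quantiles. Condition (H2) fails in every location–scale family once $n\ge3$, because the quantiles are then linearly dependent. Both fail in the numerical example of [12], as Section 4 shows.

Infinite training also hides a useful effect. The noise in finite training records is what allows the regression to learn how to weight the $n$ statistics. We therefore keep this noise in the analysis.

## 2 Overview of the TS Estimator

### 2.1 Problem setup

A simulator $\mathcal M(\theta)$, $\theta\in\Theta\subset\mathbb R^d$, produces records of length $N$. For training, $\theta_1,\dots,\theta_m$ are drawn independently from a prior density $\pi$, and one record is simulated independently for each. The observed record comes from $\mathcal M(\theta_0)$, with $\theta_0\in\Theta$ fixed, and is independent of the training set.

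Throughout, $1\le m\le\exp(N^{1/4})$. The upper bound only serves to exclude outlying records.

### 2.2 TS estimator and its asymptotic properties

The first stage compresses record $i$ into $Z_i\in\mathbb R^n$, where $i=0$ is the observed record. Let $J(z)$ list the monomials of total degree at most $D$. The second stage computes

$$
\hat\beta\in\arg\min_\beta\ \frac1m\sum_{i=1}^m|\theta_i-\beta^\top J(Z_i)|^2+\lambda\|\beta\|_F^2,
\qquad \hat\theta=\hat\beta^\top J(Z_0). \tag{1}
$$

For $\lambda=0$ this is the polynomial regression of [12], and any measurable choice of minimizer is allowed. We take a single limit $N\to\infty$, along which $m,D,\lambda$ vary.

**Definition 1 (Consistency).** The estimator is *strongly consistent* at $\theta_0$ if $\hat\theta\to\theta_0$ almost surely.

**Definition 2 (Asymptotic normality and efficiency).** It is *asymptotically normal* at $\theta_0$ with covariance $V$ if $\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,V)$. It is *efficient* if, in addition, $V$ is the inverse Fisher information of one observation.

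## 3 Asymptotic Analysis of the TS Estimator

### 3.1 Main assumptions

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior, and $\pi$ is positive and Lipschitz on $\Theta$.

**Assumption 2.** There are $h(\theta)\in\mathbb R^n$, $\Sigma(\theta)\succeq cI$ and $a\in(0,1/4]$ such that, for all $\theta\in\Theta$, a compressed record $Z$ satisfies

$$
d_{\rm TV}\big(\mathrm{Law}_\theta(Z),\,\mathcal N(h(\theta),\varepsilon^2\Sigma(\theta))\big)\le CN^{-a}, \tag{2}
$$

$$
\mathbb P_\theta(|Z-h(\theta)|>\varepsilon t)\le Ce^{-ct},\qquad 0\le t\le\sqrt N. \tag{3}
$$

**Assumption 3.** Either $h$ and $\Sigma$ extend to a neighborhood of $\Theta$ with bounded continuous derivatives up to an integer order $\sigma\ge3$ (the *$C^\sigma$ case*), or they extend to bounded holomorphic functions on a complex neighborhood of $\Theta$ (the *analytic case*).

**Assumption 4.** $|h(\theta)-h(\theta')|\ge c|\theta-\theta'|$ on $\Theta$.

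Assumption 4 says that $h$ is injective and that $G=\nabla h$ has rank $d$. It is implied by (H1) for any continuously differentiable $J$. The regularity of the prior and the smoothness in $\theta$ are not assumed in [12]; they are the price of dropping (H1) and (H2).

For i.i.d. scalar data with quantile function $q_\theta$, the *quantile first stage* consists of the order statistics of ranks $\lfloor\gamma_jN\rfloor$, where $\gamma_j=j/(n+1)$ and $1\le j\le n$.

**Lemma 1.** Suppose that, on a fixed neighborhood of each $\gamma_j$, the function $u\mapsto q_\theta(u)$ is $C^2$ with $c\le q_\theta'\le C$ and $|q_\theta''|\le C$ for all $\theta$. Then the quantile first stage satisfies Assumption 2 with $a=1/4$ and

$$
h_j(\theta)=q_\theta(\gamma_j),\qquad
\Sigma_{jk}(\theta)=q_\theta'(\gamma_j)q_\theta'(\gamma_k)\big(\min\{\gamma_j,\gamma_k\}-\gamma_j\gamma_k\big). \tag{4}
$$

*Proof.* See Appendix A.1. ∎

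Approximations of this kind are classical [17]. The off-diagonal entries in (4) do not vanish, and they should be restored in the covariance formula of [12].

### 3.2 A finite-sample expansion

Put $b=a/4$ and

$$
V=(G^\top\Sigma^{-1}G)^{-1},\qquad M=VG^\top\Sigma^{-1},\qquad
\kappa=\min\{\operatorname{dist}(\theta_0,\partial\Theta)^{-d},\,D^{4d}\}.
$$

In Sections 3.2–3.4, Assumptions 1–4 hold and the estimator is tuned in one of the following ways. Here $A\ge1$ is a sufficiently large constant of the same kind as $C$.

| Case | Model | Degree | Penalty | Complexity $K$ |
|---|---|---|---|---|
| (a) | $C^\sigma$ | $D\ge AN^{1/(\sigma-1)}$ | $\lambda=0$ | $D^{n+2d}$ |
| (b) | analytic | $D\ge A\log N$ | $\lambda=0$ | $D^{n+2d}$ |
| (c) | analytic | $D\ge A\log N$ | $\lambda=e^{-D}$ | $D^d(D/\log N)^n$ |

The analysis has three ingredients. The first is the map that the regression should learn; an analogous map appears in [11].

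**Lemma 2.** There are a constant $\rho\in(0,1]$ and a map $g_0$, with bounded first and second derivatives on $\mathcal T=\{z:\operatorname{dist}(z,h(\Theta))\le\rho\}$, such that

$$g_0(h(\theta))=\theta,\qquad \nabla g_0(h(\theta))=M(\theta)\qquad(\theta\in\Theta).$$

Moreover, some polynomial $g^*$ of degree at most $D$ satisfies $\sup_{\mathcal T}|g^*-g_0|\le N^{-1}$ and $\lambda\|g^*\|^2\le N^{-2}$.

*Proof.* See Appendix A.2. ∎

We set $g_0=0$ outside $\mathcal T$. The second ingredient is that a training label is nearly $g_0(Z)$ plus conditionally centered noise.

**Lemma 3.** For a training pair $(\theta,Z)$ there is, on an extended probability space, a vector $e$ with $\mathbb E[e\mid Z]=0$, $\mathbb E[|e|^2\mid Z]\le C\varepsilon^2$ and

$$
\mathbb E\big[|\theta-g_0(Z)-e|^2\,\mathbf 1\{|Z-h(\theta)|\le\rho\}\big]\le C\varepsilon^2N^{-2b}.
$$

*Proof.* See Appendix A.3. ∎

The third ingredient replaces (H2). For a set $S$ of training indices, define

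$$
H_S(z)=\sup\Big\{g(z)^2:\ \deg g\le D,\ \sum_{i\in S}g(Z_i)^2+|S|\lambda\|g\|^2\le1\Big\}\in(0,\infty],
$$

where $g$ is scalar, and let $H=H_{\{1,\dots,m\}}(Z_0)$.

**Lemma 4.** Let $s=\min\{m,\lfloor N^b\rfloor\}$ and $k=\lfloor m/s\rfloor$. Then $\mathbb E\,\varphi(kH)\le C\kappa K/s$.

*Proof.* See Appendix A.4. ∎

The proof uses the exchangeability of leverages, as in Forster and Warmuth [6]. A random translation makes that argument available at a fixed $\theta_0$. This avoids the logarithmic oversampling needed to control a whole Gram matrix [3], which would spoil the threshold in Theorem 4.

**Theorem 1 (Finite-sample expansion).** In each of the cases (a)–(c), and for every $\theta_0\in\Theta$,

$$
\mathbb E\min\Big\{1,\ N\big|\hat\theta-\theta_0-M(\theta_0)(Z_0-h(\theta_0))\big|^2\Big\}
\le\frac{C\kappa K}{\min\{m,N^b\}}.
$$

*Proof.* See Appendix A.5. ∎

### 3.3 Consistency of the TS estimator

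Theorem 1 gives consistency in probability whenever its right-hand side vanishes. In case (c), one more logarithm gives almost sure convergence.

**Theorem 2 (Strong consistency).** In case (c), let $D=O(\log N)$ and $m/(\kappa(\log N)^{d+1})\to\infty$. Then $\hat\theta\to\theta_0$ almost surely, whatever the dependence between the experiments for different $N$.

*Proof.* See Appendix A.6. ∎

### 3.4 Asymptotic normality of the TS estimator

**Theorem 3 (Asymptotic normality).** In each of the cases (a)–(c), if $\kappa K/\min\{m,N^b\}\to0$, then

$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,V(\theta_0)).$$

*Proof.* Combine Theorem 1 with (2) and $M\Sigma M^\top=V$. ∎

**Remark 1 (Training size).** Let $\theta_0$ be interior and $D=O(\log N)$. In the analytic case, it suffices that $m/(\log N)^{n+2d}\to\infty$ for plain least squares, and that $m/(\log N)^d\to\infty$ with the penalty. A further factor $(\log N)^{4d}$ covers boundary points. If $A$ is unknown, the choice $D=\lceil\log N\log\log N\rceil$ costs only powers of $\log\log N$. For $C^\infty$ models, case (a) with large $\sigma$ shows that $m\ge N^\eta$ suffices for any fixed $\eta>0$.

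**Remark 2 (Covariance).** The limit map of [12] has a Jacobian $B$ with $BG=I$, by (H1), and asymptotic covariance $B\Sigma B^\top$. For any such $B$,

$$B\Sigma B^\top=V+(B-M)\Sigma(B-M)^\top\succeq V.$$

Thus least squares finds the optimal weighting without being given $\Sigma$.

### 3.5 Efficiency and the necessary number of simulations

Call an i.i.d. scalar model *regular analytic* if it is defined on an open set $O\supset\Theta$ and:

1. distinct parameters give distinct laws;
2. $q_\theta(u)$ is real-analytic on $O\times(0,1)$, with $q_\theta'(u)>0$;
3. it is differentiable in quadratic mean, with continuous positive definite Fisher information $\mathcal I(\theta)$.

A lower bound needs a class of simulators, since an estimator that knows the model needs no simulations. Fix a regular analytic $\mathcal M$ and a compact convex neighborhood $\Theta'\subset O$ of $\Theta$. Let $\mathcal B$ be the set of holomorphic maps $\psi$ from the complex 1-neighborhood of $\Theta$ to $\mathbb C^d$ that are real at real points and satisfy $\sup|\psi|<\delta$. We fix $\delta$ so small that $\theta+\psi(\theta)\in\Theta'$ on $\Theta$, and $\|\nabla\psi\|_{\rm op}\le1/2$ on the complex $\frac12$-neighborhood. Set

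$$\mathcal M_\psi(\theta)=\mathcal M(\theta+\psi(\theta)),$$

and write $\mathcal I_\psi$ for its Fisher information.

With the supremum norm on $\mathcal B$, the set $\mathcal X=\mathcal B\times\operatorname{int}\Theta$ is open in a Banach space. By Baire's theorem, a meagre subset of $\mathcal X$ has dense complement.

**Theorem 4 (Efficiency threshold).** Let Assumption 1 hold and let $\mathcal M$ be regular analytic.

1. If $m/(\log N)^d\to\infty$, there are sequences $n_N,D_N$ such that the quantile TS estimator with $\lambda=e^{-D_N}$ is efficient at every $(\psi,\theta_0)\in\mathcal X$. In particular, it is efficient for $\mathcal M$ at every interior $\theta_0$.
2. Otherwise, every sequence of estimators based on the $m$ uncompressed training pairs and the observed record is efficient only on a meagre subset of $\mathcal X$. These estimators may be randomized and may depend on $\mathcal M$ and $\pi$, but not on $(\psi,\theta_0)$.

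*Proof.* See Appendix A.7. ∎

The logarithm has the same origin as in pointwise estimation of analytic functions [9], and our perturbations follow that literature. Part 2 concerns training parameters drawn from the prior. It does not apply to methods that simulate after seeing the data, such as those in [14,15].

### 3.6 The non-i.i.d. case

Theorems 1–3 do not use independence within a record. Their assumptions can be verified for dynamical systems.

**Lemma 5.** Let the input–output vector $\xi_t$ be the stationary zero-mean output of a finite-dimensional linear system driven by Gaussian white noise. Suppose that its matrices are real-analytic near $\Theta$, and that for each $\theta\in\Theta$ the state matrix is stable and the spectral density is positive definite. Let $T$ collect the entries of

$$\frac1N\sum_{t=1}^{N-j}\xi_{t+j}\xi_t^\top,\qquad 0\le j\le j_0,$$

keeping only the upper triangle for $j=0$, and let $\tau(\theta)$ collect the corresponding covariances. Let $Z=\Psi(T)$, where $\Psi$ is real-analytic near $\tau(\Theta)$ with Jacobian of full row rank. Then Assumption 2 and the analytic case of Assumption 3 hold.

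*Proof.* See Appendix A.1. ∎

This covers the sample covariances themselves. Subject to the rank condition, it also covers ARX coefficients computed from the Yule–Walker equations. For such systems only Assumptions 1 and 4 remain to be checked.

## 4 Illustration of the Asymptotic Results

The example in [12] has observations $\mathcal N(\mu,\mu^2/\theta)$, with known $\mu>0$ and a uniform prior on $[2,10]$. With $\Phi$ the standard normal cdf,

$$q_\theta(u)=\mu+\mu\theta^{-1/2}\Phi^{-1}(u).$$

Every polynomial in $h(\theta)$ is a polynomial in $\theta^{-1/2}$, so it equals $\theta$ at only finitely many points. Hence (H1) fails for every degree. Since $h(\Theta)$ lies on a line, (H2) fails for $n\ge2$.

The model is regular analytic, and Assumptions 1–4 hold for $n\ge2$. For the five quantiles used in [12], formula (4) gives $V(\theta)\approx3.70\,\theta^2$. At interior points, Theorem 3 yields this variance if $m/(\log N)^7\to\infty$ without the penalty, or if $m/\log N\to\infty$ with it. Under the latter condition, Theorem 4 lowers the variance to the Cramér–Rao value $2\theta^2$ by letting $n$ grow.

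## 5 Conclusions

For sufficiently smooth identifiable models, the finitely trained TS estimator is asymptotically normal with optimal weights, without exact representability or an invertible limiting Gram matrix. Over the analytic class of Section 3.5, efficiency is attainable exactly when $m/(\log N)^d\to\infty$.

Our constants and the sequence $n_N$ are not explicit. Efficiency is proved in distribution rather than in mean square, and almost sure convergence only with the penalty. Data-driven tuning and model misspecification remain open.

## Appendix A: Proofs of Technical Results

### A.1 Proofs of Lemmas 1 and 5

Both follow from one statement about Gaussian quadratic forms.

**Lemma 6.** Let $T_j=x^\top A_jx/N$ for $1\le j\le l$, where $x$ is a standard Gaussian vector and the $A_j$ are symmetric with $\|A_j\|_{\rm op}\le C$. Suppose that

$$\mathbb ET=\tau+O(1/N),\qquad N\operatorname{Cov}T=\Gamma+O(1/N),\qquad cI\preceq\Gamma\preceq CI.$$

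Let $Z=\Psi(T)$ when $|T-\tau|\le c$, where $\Psi$ has bounded continuous first and second derivatives on that ball and $B=\nabla\Psi(\tau)$ satisfies $BB^\top\succeq cI$. Then (2) and (3) hold with $a=1/4$, $h=\Psi(\tau)$ and $\Sigma=B\Gamma B^\top$. The constants depend only on $l$ and the stated bounds.

*Proof.* Put $Y=\sqrt N(T-\mathbb ET)$. In distribution, $u^\top Y=\sum_i\mu_i(x_i^2-1)$, where

$$|\mu_i|\le C_0\varepsilon|u|,\qquad 2\sum_i\mu_i^2=u^\top\Gamma u+O(|u|^2/N).$$

For $|u|\le1$ we get $\mathbb Ee^{u^\top Y}\le\exp(2\sum\mu_i^2)\le C$, so $Y$ has exponential tails. For $t\le\sqrt N$, the event $|Z-h|>\varepsilon t$ implies $|T-\tau|>c\varepsilon t$. This proves (3).

The characteristic function of $Y$ is $\exp\{-u^\top\Gamma u/2+O(|u|^2/N+\varepsilon|u|^3)\}$. By concavity of $\log(1+\cdot)$, its modulus satisfies

$$\prod_i(1+4\mu_i^2)^{-1/4}\le(1+4C_0^2|u|^2/N)^{-cN}.$$

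The last function has integral $O(1/N)$ over $|u|>\log N$. By Fourier inversion, the density of $Y$ is uniformly within $O(\varepsilon\log^{l+3}N)$ of that of $\mathcal N(0,\Gamma)$. The same holds for $\sqrt N(T-\tau)$, which is $Y$ shifted by $O(\varepsilon)$. Integrating over the ball of radius $\log N$ bounds the total variation distance by $CN^{-1/4}$.

Complete $\Psi$ to $\tilde\Psi(T)=(\Psi(T),P^\top T)$, where the columns of $P$ are an orthonormal basis of $\ker B$. Its derivative $\tilde B$ at $\tau$ has bounded inverse. On $|y|\le\log N$, the map

$$y\mapsto\tilde B^{-1}\big(\tilde\Psi(\tau+\varepsilon y)-\tilde\Psi(\tau)\big)/\varepsilon$$

has Jacobian $I+O(\varepsilon\log N)$. It is therefore injective and moves points by $O(\varepsilon\log^2N)$. By a change of variables, it alters $\mathcal N(0,\Gamma)$ by $O(\varepsilon\log^3N)$ in total variation. Multiplying its value by $B$ gives $(Z-h)/\varepsilon$, and (2) follows. ∎

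*Proof of Lemma 1.* Uniform order statistics are distributed as $(S_i/S_{N+1})_{i\le N}$, where $S_i$ are partial sums of independent standard exponentials. Each exponential is half the sum of two squared standard Gaussians. Put $k_j=\lfloor\gamma_jN\rfloor$ for $1\le j\le n$, and $k_0=0$, $k_{n+1}=N+1$. Apply Lemma 6 to

$$T_j=\frac{S_{k_j}-S_{k_{j-1}}}{N},\qquad
\Psi_j(T)=q_\theta\Big(\frac{T_1+\dots+T_j}{T_1+\dots+T_{n+1}}\Big).$$

Here $\tau_j=1/(n+1)$, $\Gamma=I/(n+1)$ and $B_{ji}=q_\theta'(\gamma_j)(\mathbf 1\{i\le j\}-\gamma_j)$. This gives (4). ∎

*Proof of Lemma 5.* The covariances of $\xi_t$ are holomorphic in $\theta$ and decay geometrically in the lag, uniformly on a complex neighborhood of $\Theta$. Each $NT_j$ is a banded quadratic form in a Gaussian vector whose covariance has bounded operator norm. Thus $T$ has the form in Lemma 6, and $\mathbb ET=\tau+O(1/N)$.

The Gaussian fourth-moment formula gives $N\operatorname{Cov}T=\Gamma+O(1/N)$. Here $\Gamma$ is a uniformly convergent series of products of covariances, hence holomorphic. By Parseval's identity, $u^\top\Gamma u$ is a positive multiple of $\int\operatorname{tr}[(U(\omega)\mathcal S_\theta(\omega))^2]\,d\omega$, where $\mathcal S_\theta$ is the spectral density and $U$ is the Hermitian symbol of the form $Nu^\top T$. Since $U\not\equiv0$ for $u\ne0$, we have $\Gamma\succ0$, uniformly by compactness. Lemma 6 applies, and its $h$ and $\Sigma$ are analytic. ∎

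### A.2 Proof of Lemma 2

We need the classical rates of polynomial approximation, with uniform constants.

**Lemma 7.** Let $E\subset\mathbb R^l$ be compact, $\delta>0$, and $j\ge1$ an integer.

1. If $f$ and its derivatives up to order $\sigma$ are continuous and bounded by 1 on the $\delta$-neighborhood of $E$, some polynomial of degree at most $j$ is within $Cj^{-\sigma}$ of $f$ on $E$.
2. If $f$ is real on $E$, and holomorphic and bounded by 1 on the complex $\delta$-neighborhood of $E$, some real polynomial $P$ of degree at most $Cj$ satisfies $\sup_E|f-P|\le Ce^{-j}$ and $\|P\|\le e^{Cj}$.

Here $C$ depends only on $l,\delta,\sigma$ and a bound on $\sup_E|z|$.

*Proof.* Part 1 is the multivariate Jackson theorem [1], applied after a smooth cutoff.

For part 2 we may assume $j>l$. As in [10, Section 1.4], convolve the indicator of the $\delta/4$-neighborhood of $E$ with $j$ mollifiers of radius $\delta/(4j)$. The result $\chi$ equals 1 on $E$, vanishes outside the $\delta/2$-neighborhood, and has derivatives of order $i\le j$ bounded by $(Cj)^i$. By Cauchy's estimates and Leibniz's rule, the $j$th derivative of $\chi f$ in each coordinate is bounded by $(Cj)^j$. Hence

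$$|\widehat{\chi f}(\omega)|\le C\min\{1,(C_1j/|\omega|)^j\}.$$

Dropping $|\omega|>e^2C_1j$ from the inversion formula costs $Cj^le^{-2j}$. In the remaining integral, replace $e^{\mathrm i\omega^\top z}$ by its Taylor polynomial of degree $C_2j$. For a large integer $C_2$, this costs another $Cj^le^{-2j}$ on $E$. The absolute values of the resulting coefficients sum to at most $e^{Cj}$. Take the real part. ∎

Now consider the equation in $\vartheta$

$$G(\vartheta)^\top\Sigma(\vartheta)^{-1}(z-h(\vartheta))=0.$$

At $(\vartheta,z)=(\theta,h(\theta))$, the derivatives of its left side in $\vartheta$ and $z$ are $-V^{-1}$ and $G^\top\Sigma^{-1}$. The implicit function theorem gives $r_1,r_2>0$, uniform in $\theta$, such that for $|z-h(\theta)|<r_1$ there is exactly one solution $g_\theta(z)$ within $r_2$ of $\theta$. It satisfies $|g_\theta(z)-\theta|\le C|z-h(\theta)|$ and $\nabla g_\theta(h(\theta))=M(\theta)$.

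If $z$ is within $2\rho$ of both $h(\theta)$ and $h(\theta')$, Assumption 4 gives $|\theta-\theta'|\le C\rho$. For small $\rho$, uniqueness then gives $g_\theta(z)=g_{\theta'}(z)$. The local solutions therefore define one map $g_0$ on the $2\rho$-neighborhood of $h(\Theta)$. In the $C^\sigma$ case it has bounded derivatives up to order $\sigma-1$. In the analytic case, the same argument makes it bounded and holomorphic on the complex $2\rho$-neighborhood.

Apply Lemma 7 with $E=\mathcal T$. In case (a), the error is at most $CD^{-(\sigma-1)}\le1/N$. In cases (b) and (c), take $j=\lceil2\log N\rceil$. The error is then at most $1/N$, the degree is at most $C\log N$, and $\|g^*\|\le N^C$. Since $\lambda\le N^{-A}$, all claims hold for large $A$. ∎

### A.3 Proof of Lemma 3

Let $\vartheta(z)$ be a measurable minimizer of $|z-h(\cdot)|$ over $\Theta$, and let $p(\cdot\mid z)$ be the density of $\mathcal N(g_0(z),\varepsilon^2V(\vartheta(z)))$. Given $(\theta,Z)$, draw $\theta'$ from $p(\cdot\mid Z)$. We claim that

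$$d_{\rm TV}\big(\mathrm{Law}(\theta,Z),\mathrm{Law}(\theta',Z)\big)\le CN^{-a}. \tag{5}$$

By (2), it suffices to prove this when $Z$ given $\theta$ has exactly the Gaussian density in (2), which we call $\phi_\theta$.

Put $t=\log N$ and fix a large constant $C_0$. Suppose $\theta\in\Theta$ and $|z-h(\theta)|\le C_0\varepsilon t$. Write $\vartheta=\vartheta(z)$, $x=(\theta-\vartheta)/\varepsilon$ and $y=(z-h(\vartheta))/\varepsilon$. By Assumption 4, $|x|+|y|\le Ct$. With all matrices evaluated at $\vartheta$,

$$\frac{z-h(\theta)}\varepsilon=y-Gx+O(\varepsilon t^2),\qquad
\frac{\theta-g_0(z)}\varepsilon=x-My+O(\varepsilon t^2).$$

The difference

$$(y-Gx)^\top\Sigma^{-1}(y-Gx)-(x-My)^\top V^{-1}(x-My)$$

does not depend on $x$. Since $\log\pi$, $\log\det\Sigma$ and $\Sigma^{-1}$ are Lipschitz, there is a function $c_N$ of $z$ alone such that

$$\log\frac{\pi(\theta)\phi_\theta(z)}{p(\theta\mid z)}=c_N(z)+O(\varepsilon t^3).$$

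Let $\mathcal E$ be the set of triples with $\theta,\theta'\in\Theta$ and with both $h(\theta)$ and $h(\theta')$ within $C_0\varepsilon t$ of $z$. On $\mathcal E$, swapping $\theta$ and $\theta'$ multiplies the joint density $\pi(\theta)\phi_\theta(z)p(\theta'\mid z)$ by $1+O(\varepsilon t^3)$.

Outside an event of probability $O(1/N)$, both $|Z-h(\theta)|$ and $|\theta'-g_0(Z)|$ are at most $\varepsilon t$, and then $|\theta'-\theta|\le C\varepsilon t$. The prior mass within $C\varepsilon t$ of $\partial\Theta$ is $O(\varepsilon t)$, by convexity. Thus $\mathbb P(\mathcal E^c)=O(\varepsilon t)$ for large $C_0$. The swap therefore changes the joint law by $O(\varepsilon t^3)$ in total variation, which proves (5).

Return to the true law. The two laws in (5) have the same $Z$-marginal. Maximal coupling given $Z$ provides $\theta''$ with conditional density $p(\cdot\mid Z)$ and $\mathbb P(\theta''\ne\theta)\le CN^{-a}$. Set $e=\theta''-g_0(Z)$, which has the required conditional moments.

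On $\{|Z-h(\theta)|\le\rho\}$ we have $|\theta-g_0(Z)|\le C|Z-h(\theta)|$. By (3), the vector $\theta-g_0(Z)-e$, restricted to this event, has fourth moment $O(\varepsilon^4)$. It vanishes when $\theta''=\theta$. The Cauchy–Schwarz inequality gives the bound $C\varepsilon^2N^{-a/2}$. ∎

### A.4 Proof of Lemma 4

We first treat an auxiliary design. Let $\mathcal F$ be the space of polynomials in $(\theta,w)\in\mathbb R^d\times\mathbb R^n$ of degree at most $L$ in $\theta$ and at most $r$ in $w$, where $L\ge1$. Let $W_0,\dots,W_s$ be independent standard Gaussian vectors, independent of $\theta_1,\dots,\theta_s$. Put

$$\Lambda(\theta,w)=\sup\Big\{P(\theta,w)^2:\ P\in\mathcal F,\ \sum_{i=1}^sP(\theta_i,W_i)^2\le1\Big\}.$$

**Lemma 8.** For every $\theta_0\in\Theta$,

$$\mathbb E\,\varphi(\Lambda(\theta_0,W_0))\le C\min\{\operatorname{dist}(\theta_0,\partial\Theta)^{-d},L^{2d}\}\,\frac{\dim\mathcal F}{s}.$$

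*Proof.* Take points $x_0,\dots,x_j$, and form $\Lambda$ from $x_1,\dots,x_j$. Then

$$\varphi(\Lambda(x_0))=\sup_{P\in\mathcal F}\frac{P(x_0)^2}{\sum_{i=0}^jP(x_i)^2},$$

with $0/0=0$. This is the diagonal entry of index 0 of the orthogonal projector onto $\{(P(x_i))_{i=0}^j:P\in\mathcal F\}$. The trace of that projector is at most $\dim\mathcal F$. For i.i.d. points, symmetry gives

$$\mathbb E\,\varphi(\Lambda(x_0))\le\frac{\dim\mathcal F}{j+1}. \tag{6}$$

*First bound.* Let $\theta_0$ be interior. Let $B$ be the ball about 0 of radius $\operatorname{dist}(\theta_0,\partial\Theta)/2$, and let $U$ be an independent uniform point of $B$. Keep each index $i$ independently with probability

$$\frac{\min_\Theta\pi}{\pi(\theta_i)}\,\mathbf 1\{\theta_i-\theta_0+U\in B\}.$$

Note that $\theta_0-U+B\subset\Theta$. Given $U$, the number $j$ of kept indices is therefore binomial with parameters $s$ and $p_0=\operatorname{vol}(B)\min_\Theta\pi$. Given $U$ and the kept indices, the kept points $\theta_i-\theta_0+U$ are i.i.d. uniform on $B$.

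Consequently, given $j$, the pair $(U,W_0)$ and the kept pairs $(\theta_i-\theta_0+U,W_i)$ are i.i.d. The translation by $U-\theta_0$ sends $\theta_0$ to $U$ and preserves $\mathcal F$. Discarding points can only increase $\Lambda$. The first bound follows from (6) and $\mathbb E(j+1)^{-1}\le1/(sp_0)$.

*Second bound.* Markov's inequality on convex bodies [19] states that $\sup_\Theta|\nabla f|\le CL^2\sup_\Theta|f|$ for polynomials $f$ of degree at most $L$. Let $P$ be admissible in the definition of $\Lambda$, and let $\theta^*$ maximize $|P(\cdot,W_0)|$ on $\Theta$. Then $|P(\theta,W_0)|\ge|P(\theta_0,W_0)|/2$ for all $\theta\in\Theta$ within $cL^{-2}$ of $\theta^*$. By convexity, these points have prior mass at least $cL^{-2d}$. Taking the supremum over $P$ gives

$$\varphi(\Lambda(\theta_0,W_0))\le CL^{2d}\int\varphi(\Lambda(\theta,W_0))\,\pi(\theta)\,d\theta.$$

Take expectations and use (6). ∎

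We now prove Lemma 4 in three steps.

*Step 1: coupling.* Let $R(\theta)$ be the Cholesky factor of $\Sigma(\theta)$, which is as smooth as $\Sigma$. In case (c), set

$$\zeta(\theta,w)=h(\theta)+\varepsilon R(\theta)w.$$

In cases (a) and (b), define $\zeta$ in the same way after replacing $h$ and $R$ by polynomials of degree at most $D$ that are within $1/N$ of them on $\Theta$. These exist by Lemma 7, and the replacement changes the Gaussian law by $O(\varepsilon)$ in total variation.

By (2), we can construct standard Gaussian vectors $W_i$, independent of $\theta_i$ and independently for $i=0,\dots,m$, such that each event

$$Z_i=\zeta(\theta_i,W_i),\qquad|W_i|\le N^{1/4} \tag{7}$$

fails with probability at most $CN^{-a}$.

*Step 2: one batch.* Let $|S|\le N^b$, suppose that (7) holds for all $i\in S$, and form $\Lambda$ from $S$. We show that, for suitable $L\le CD^2$ and $r$ with $\dim\mathcal F\le CK$,

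$$H_S(\zeta(\theta_0,w))\le8\Lambda(\theta_0,w)+2N^{-2}\qquad(|w|\le N^{1/4}). \tag{8}$$

In cases (a) and (b), take $L=D^2$ and $r=D$. Then $g\circ\zeta\in\mathcal F$ whenever $\deg g\le D$, and (8) is immediate.

In case (c), any $g$ admissible for $H_S$ has $\|g\|\le e^{D/2}$. Hence

$$g(h(\theta)+R(\theta)u)=\sum_\alpha f_\alpha(\theta)u^\alpha$$

is bounded by $e^{C_1D}$ for $\theta$ in a fixed complex neighborhood of $\Theta$ and $u$ in the unit polydisc. By Cauchy's estimates, so is each $f_\alpha$.

Put $j=\lceil(C_1+2)D\rceil$ and $r=\lceil8j/\log N\rceil$. For $u=\varepsilon w$ with $|w|\le N^{1/4}$,

$$\sum_{|\alpha|>r}|u^\alpha|\le\sum_{i>r}(nN^{-1/4})^i\le N^{-r/8}\le e^{-j},
\qquad\sum_\alpha|u^\alpha|\le2.$$

Discard the terms with $|\alpha|>r$, and approximate the other $f_\alpha$ by Lemma 7(2), with degree $L\le Cj$. This gives $P\in\mathcal F$ with

$$|g\circ\zeta-P|\le Ce^{C_1D-j}\le1/N\qquad\text{on }\Theta\times\{|w|\le N^{1/4}\}.$$

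Thus $(\sum_{i\in S}P(\theta_i,W_i)^2)^{1/2}\le1+\sqrt{|S|}/N\le2$, and so $|g(\zeta(\theta_0,w))|\le2\Lambda(\theta_0,w)^{1/2}+1/N$. This proves (8), and $\dim\mathcal F\le(L+1)^d(r+1)^n\le CK$.

For $|S|=s$, Lemma 8, (7) and (8) now give

$$\mathbb E\,\varphi(H_S(Z_0))\le C\kappa K/s+CsN^{-a}\le C\kappa K/s,$$

because $s^2\le N^a$ and $\kappa K\ge c$.

*Step 3: all batches.* Choose disjoint batches $S_1,\dots,S_k$ of size $s$. Since

$$\frac1{H_S(z)}=\inf_{g(z)=1}\Big\{\sum_{i\in S}g(Z_i)^2+|S|\lambda\|g\|^2\Big\},$$

we have $1/H\ge\sum_j1/H_{S_j}(Z_0)$. The function $x\mapsto1/(1+x)$ is decreasing and convex, so

$$\varphi(kH)\le\frac1k\sum_{j=1}^k\varphi(H_{S_j}(Z_0)).$$

Take expectations. ∎

### A.5 Proof of Theorem 1

Let $\mathcal A_i=\{|Z_i-h(\theta_i)|\le\rho\}$ for $0\le i\le m$. By (3) and $m\le\exp(N^{1/4})$, all these events hold except with probability $O(N^{-2})$. By Lemma 4, $\mathbb P(H=\infty)\le C\kappa K/s$. Both exceptional events can be discarded.

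Let $X$ have rows $J(Z_i)^\top$, $1\le i\le m$, and put $Q=X^\top X+m\lambda I$. When $H<\infty$, the vector $J(Z_0)$ lies in the range of $Q$. Set $v=Q^+J(Z_0)$ and $\omega=Xv$, where $Q^+$ is the pseudoinverse. Then

$$|\omega|^2+m\lambda|v|^2=J(Z_0)^\top Q^+J(Z_0)=H. \tag{9}$$

Write $g^*=\beta^{*\top}J$. For every minimizer in (1), the normal equations give

$$\hat\theta-g^*(Z_0)=\sum_{i=1}^m\omega_i(\theta_i-g^*(Z_i))-m\lambda\beta^{*\top}v. \tag{10}$$

Apply Lemma 3 independently to each training pair, and put $\delta_i=\theta_i-g^*(Z_i)-e_i$. The remainder in the theorem is $R_1+R_2+R_3$, where

$$R_1=\sum_i\omega_ie_i,\qquad R_2=\sum_i\omega_i\delta_i-m\lambda\beta^{*\top}v,$$

$$R_3=g^*(Z_0)-\theta_0-M(\theta_0)(Z_0-h(\theta_0)).$$

Given $Z_0,\dots,Z_m$, the $e_i$ are independent and centered. By (9),

$$\mathbb E\big[\min\{1,N|R_1|^2\}\mathbf 1\{H<\infty\}\big]\le\mathbb E\min\{1,CH\}\le C\,\mathbb E\varphi(kH).$$

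When all the $\mathcal A_i$ hold, (9) and the Cauchy–Schwarz inequality give $N|R_2|^2\le kH\cdot Y$, where

$$Y=\frac Nk\Big(\sum_{i=1}^m|\delta_i|^2\mathbf 1_{\mathcal A_i}+m\lambda\|g^*\|^2\Big).$$

By Lemmas 2 and 3 and $m/k\le2s$, we have $\mathbb EY\le CsN^{-2b}\le C/s$. The contribution of $R_2$ is therefore at most

$$\mathbb E\min\{1,kH\}+\mathbb P(Y>1)\le2\,\mathbb E\varphi(kH)+C/s.$$

On $\mathcal A_0$, Lemma 2 gives $|R_3|\le1/N+C|Z_0-h(\theta_0)|^2$. By (3), $\mathbb E[N|R_3|^2\mathbf 1_{\mathcal A_0}]\le C/N$.

Adding the three bounds and applying Lemma 4 proves the theorem. ∎

### A.6 Proof of Theorem 2

In this proof, constants may also depend on $\sup_ND/\log N$. The degree $r$ in Appendix A.4 is then bounded, and $K\le C(\log N)^d$.

Use batches of size $s'=\lceil C_2\kappa K\rceil\le N^b$, with $C_2$ so large that Lemma 8 gives $\mathbb E\varphi(\Lambda(\theta_0,W_0))\le1/32$. Then $\mathbb P(\Lambda(\theta_0,W_0)>1)\le1/16$. With probability at least $3/4$ over a batch, the set $\{w:\Lambda(\theta_0,w)\le1\}$ therefore has Gaussian measure at least $3/4$. In that event, its intersection with a fixed ball has volume at least $c$.

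The Brudnyi–Ganzburg inequality [2] states that, for a convex body $B\subset\mathbb R^n$, a measurable $E\subset B$ and a polynomial $f$ of degree at most $r$,

$$\sup_B|f|\le\Big(\frac{4n\operatorname{vol}B}{\operatorname{vol}E}\Big)^r\sup_E|f|.$$

Apply it to $P(\theta_0,\cdot)$ for each admissible $P$. It gives $\Lambda(\theta_0,w)\le(\log N)^C$ for $|w|\le(\log N)^3$. By (7) and (8), each batch independently, with probability at least $1/2$, satisfies

$$H_S(z)\le(\log N)^C\quad\text{whenever }|z-h(\theta_0)|\le\varepsilon(\log N)^2.$$

There are $k'=\lfloor m/s'\rfloor$ batches, and $k'/\log N\to\infty$. By Hoeffding's inequality, at least $k'/4$ of them have this property, except with probability $e^{-k'/8}=O(N^{-2})$. Now use (3) for $Z_0$ and the inequality $1/H\ge\sum_j1/H_{S_j}(Z_0)$. Except with probability $O(N^{-2})$, we obtain $|Z_0-h(\theta_0)|\le\varepsilon(\log N)^2$ and $H\le(\log N)^C/m$.

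By Lemma 2, (3) and Jensen's inequality, the average of $|\theta_i-g^*(Z_i)|^2\mathbf 1_{\mathcal A_i}$ over $1\le i\le m$ has fourth moment $O(N^{-4})$. It exceeds $N^{-1/2}$ with probability $O(N^{-2})$.

Outside these events and the complements of the $\mathcal A_i$, equations (9) and (10) give $|\hat\theta-g^*(Z_0)|^2\le(\log N)^CN^{-1/2}$. Also $|g^*(Z_0)-\theta_0|\le C\varepsilon(\log N)^2$. The Borel–Cantelli lemma completes the proof. ∎

### A.7 Proof of Theorem 4

*Part 1.* Let $\ell_\theta(u)$ be the score evaluated at $q_\theta(u)$. Then $\int_0^1\ell_\theta=0$ and $\int_0^1\ell_\theta\ell_\theta^\top=\mathcal I(\theta)$. Let $F_\theta$ be the cdf. Differentiating $F_\theta(q_\theta(u))=u$ and using differentiability in quadratic mean gives

$$-\frac{\nabla_\theta q_\theta(u)}{q_\theta'(u)}=\int_0^u\ell_\theta(u')\,du'. \tag{11}$$

We first check that Assumption 4 holds on $\Theta'$ for all large $n$. If it fails for a given $n$, compactness provides $\theta,\theta'\in\Theta'$ and a unit vector $v$ with $\theta-\theta'=|\theta-\theta'|v$ and

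$$\int_0^1v^\top\nabla_\theta q_{\theta'+t(\theta-\theta')}(u)\,dt=0$$

at all $n$ levels $u$. Suppose this happens for infinitely many $n$. A limit point of the triples then satisfies the identity for every $u\in(0,1)$. If $\theta\ne\theta'$, we get $q_\theta=q_{\theta'}$, contrary to identifiability. If $\theta=\theta'$, (11) gives $v^\top\mathcal I(\theta)v=0$, which is also excluded.

Next we compute the information in the quantiles, following Ogawa [16]. The inverse of the matrix $(\min\{\gamma_j,\gamma_k\}-\gamma_j\gamma_k)$ has quadratic form

$$(n+1)\sum_{j=1}^{n+1}(x_j-x_{j-1})^2,\qquad x_0=x_{n+1}=0.$$

By (4) and (11), $G^\top\Sigma^{-1}G=\int_0^1\bar\ell_n\bar\ell_n^\top$, where $\bar\ell_n$ averages $\ell_\theta$ over each of $n+1$ equal cells. Since $\bar\ell_n\to\ell_\theta$ in $L^2$, this matrix tends to $\mathcal I(\theta)$. By the chain rule, the covariance $V_{n,\psi}(\theta)$ for $\mathcal M_\psi$ tends to $\mathcal I_\psi(\theta)^{-1}$.

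For each large $n$, Lemma 1 and $\|\nabla\psi\|_{\rm op}\le1/2$ show that the models $\mathcal M_\psi$ satisfy Assumptions 2–4 with bounds independent of $\psi$. Let $A_n$ be the corresponding value of $A$, and take $D=\lceil A_n\log N\rceil$. By Theorem 1(c) and (2), there are strictly increasing integers $N_n$ such that

$$d_{\rm BL}\Big(\mathrm{Law}\big(\sqrt N(\hat\theta-\theta_0)\big),\ \mathcal N(0,V_{n,\psi}(\theta_0))\Big)\le1/n$$

whenever $N\ge N_n$, $\psi\in\mathcal B$ and $\operatorname{dist}(\theta_0,\partial\Theta)\ge1/n$. The choices $n_N=\max\{n:N_n\le N\}$ and $D_N=\lceil A_{n_N}\log N\rceil$ prove part 1.

*Part 2.* Restrict $N$ to an infinite set on which $m/(\log N)^d$ is bounded. For $x=(\psi,\theta_0)$, let $\mu_N(x)$ be the law of $\sqrt N(\hat\theta-\theta_0)$, and let $\nu(x)=\mathcal N(0,\mathcal I_\psi(\theta_0)^{-1})$.

Since $\mathcal I$ is bounded on the convex set $\Theta'$, the model is Lipschitz there in Hellinger distance. Hence $\mu_N$ is weakly continuous in $x$ for each $N$, and so is $\nu$. For any $\eta>0$, the closed sets

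$$E_j=\{x:\ d_{\rm BL}(\mu_N(x),\nu(x))\le\eta\ \text{ for all }N\ge j\}$$

cover the points of efficiency. It suffices to find $\eta$ for which they all have empty interior.

Fix $x$, a unit vector $v$ and $t\in(0,1)$. Put $L=(\log N)/(4d)$, $B=I+\nabla\psi(\theta_0)$ and, with superscripts denoting coordinates,

$$\chi_N(\theta)=\prod_{l=1}^d\frac{\sin\big(L(\theta^{(l)}-\theta_0^{(l)})\big)}{L(\theta^{(l)}-\theta_0^{(l)})}.$$

Then $\int_{\mathbb R^d}\chi_N^2\le CL^{-d}$, and $|\chi_N|\le e^{dL}=N^{1/4}$ on the complex 1-neighborhood of $\Theta$. Consequently

$$x_N=\big(\psi-t\varepsilon\chi_NBv,\ \ \theta_0+(1+t)\varepsilon v\big)$$

tends to $x$, and lies in $\mathcal X$ for large $N$.

We compare $x$ and $x_N$ through the affinity $\int\sqrt{dP\,dP'}$. The parameters of $\mathcal M$ that generate the two observed records differ by $\varepsilon Bv+o(\varepsilon)$. The affinity of these records therefore tends to $e^{-\iota/8}$, where $\iota=v^\top\mathcal I_\psi(\theta_0)v$.

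By the Hellinger Lipschitz property and Bernoulli's inequality, one training pair has affinity at least

$$1-CN\varepsilon^2t^2\int\chi_N^2\,\pi\ \ge\ 1-Ct^2L^{-d}.$$

The whole training set thus has affinity at least $1-C_3t^2$, with $C_3$ independent of $x$ and $t$. Applying an estimator cannot decrease affinity. So the affinity between $\mu_N(x)$ and the translate of $\mu_N(x_N)$ by $(1+t)v$ has lower limit at least

$$e^{-\iota/8}(1-C_3t^2). \tag{12}$$

In contrast, $\nu(x)$ and its translate by $(1+t)v$ have affinity $e^{-(1+t)^2\iota/8}$. All the matrices $\mathcal I_\psi(\theta_0)$ lie in one compact set of positive definite matrices. We can therefore fix a small $t$ and a $\Delta>0$ such that (12) exceeds this Gaussian affinity by at least $2\Delta$, for every $x$.

Affinity is upper semicontinuous under weak convergence. Indeed, it is the infimum of $\frac12(\int f\,dP+\int f^{-1}dP')$ over positive continuous $f$ with $f$ and $1/f$ bounded. By compactness, there is an $\eta>0$ such that moving each law of such a Gaussian pair by at most $2\eta$ in $d_{\rm BL}$ increases their affinity by at most $\Delta$.

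Suppose that, for this $\eta$, $x$ is interior to some $E_j$. Then $x_N\in E_j$ for large $N$, and $\nu(x_N)\to\nu(x)$. Both $\mu_N(x)$ and $\mu_N(x_N)$ are eventually within $2\eta$ of $\nu(x)$, which contradicts the lower bound (12). ∎
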